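\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hyp}{\mathfrak{h}}
\newcommand{\tB}{\tfrac32 B}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}

\title{Sparse splitting for Mat\'ern kernel matrices\\ and nearly optimal choice of centers}
\author{Claude}
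\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the best centers for the kernel interpolation of a given function is a nonconvex problem, and the general guarantees for such subset selection problems degenerate with the small eigenvalues of the kernel matrices.

We show that for Mat\'ern kernels on $\R^d$ local search solves this problem almost optimally. For every $\eps\in(0,1)$ there is a number $K$ with the following property: if $n$ centers cannot be improved by exchanging at most $K$ of them, then their squared native space error is at most $(1-\eps)^{-1}$ times that of the best $\lfloor(1-\eps)n\rfloor$ centers. The number $K$ is independent of the target function, of $n$ and of the separation distance. This holds for every smoothness if the centers are taken from a bounded Lipschitz domain or a quasi-uniform subset of one, and for arbitrary candidate sets if the Mat\'ern parameter satisfies $\nu<1$. For finite candidate sets of this kind, with dimension, smoothness and $\eps$ fixed, we obtain a polynomial time algorithm. It also applies to kernel quadrature and Nystr\"om approximation. The proofs rest on a new estimate for kernel matrices in which the separation distance does not appear.
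\end{abstract}

\section{Introduction}

Kernel methods approximate a function $f$ by a linear combination of translates $k(\cdot,x)$, where $x$ runs through a finite set $X$ of centers \cite{Wendland}. Once $X$ is fixed, the best approximation in the native space of $k$ is the interpolant, which is found by solving a linear system with the kernel matrix $A_X=(k(x,y))_{x,y\in X}$. The difficult part is the choice of $X$. Given a candidate set $\Omega\subset\R^d$ and a budget $n$, one would like to come close to the best $n$-term error
\[
\sigma_n(f):=\inf_{X\subset\Omega,\ |X|\le n}\Vert f-\Pi_Xf\Vert,
\]
where $\Pi_Xf$ is the interpolant. The same problem appears in the choice of quadrature nodes, of Nystr\"om landmarks and of designs for Gaussian processes.

Most of what is known concerns rates of convergence for classes of functions. DeVore and Ron \cite{DeVoreRon} constructed $n$-term kernel approximations from wavelet expansions. Greedy algorithms have been analyzed in increasing precision \cite{WSH,SWH,HSWW}, and Wenzel and Iske \cite{WIexchange} proposed to improve their output by exchanging centers. These results do not compare the error for an individual $f$ with $\sigma_n(f)$. For general dictionaries, best $n$-term approximation is NP-hard and also hard to approximate \cite{Natarajan,FKT}. The general guarantees for individual targets lose a factor that depends on the small eigenvalues of Gram matrices, either in the objective or in the number of terms \cite{DasKempe,AS}. For kernel matrices these eigenvalues tend to zero with the separation distance. Lower bounds for them in terms of this distance are classical \cite{Schaback}, and Wenzel and Iske \cite{WIalign} extended such bounds to a comparison of kernel matrices of different smoothness by localizing the quadratic form $\alpha^\top A_X\alpha$ in frequency. When the centers move freely, however, there is no separation distance to work with.

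In this work we localize the quadratic form in space and scale, in a way that is adapted to the vector $\alpha$. We consider Mat\'ern kernels with parameter $\nu>0$. If $\nu\ge1$, we impose a thickness condition on $\Omega$, which bounded Lipschitz domains and their quasi-uniform subsets satisfy. If $\nu<1$, the set $\Omega$ is arbitrary. Write $\Vert\alpha\Vert_0$ for the number of nonzero entries. We prove that every finitely supported vector $\alpha$ indexed by $\Omega$ is a sum of such vectors $\alpha_i$ with
\begin{equation}\label{eq:intro}
\Vert\alpha_i\Vert_0\le K,\qquad
\sum_i\Vert\alpha_i\Vert_0\le(1+\eps)\Vert\alpha\Vert_0,\qquad
\sum_i\alpha_i^\top A\alpha_i\le(1+\eps)\,\alpha^\top A\alpha ,
\end{equation}
where $A$ is the kernel matrix of the points involved. The number $K$ depends only on $\eps$, $d$, $\nu$ and the thickness constant. From this we deduce, with a larger $K$ of the same kind, that every set $X$ of $n$ centers which is optimal under exchanges of at most $K$ points satisfies
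\[
\Vert f-\Pi_Xf\Vert^2\le\frac{1}{1-\eps}\,\sigma_{\lfloor(1-\eps)n\rfloor}(f)^2 .
\]
No assumption on $f$ is needed beyond membership in the native space. To our knowledge this is the first guarantee for multivariate kernel approximation of general targets in which both the error and the number of centers are within a factor arbitrarily close to one of the optimum.

The closest analogues are the local search approximation schemes for $k$-median and $k$-means clustering \cite{CM,BV,CKM,FRS}. From them we borrow the plan of cutting the difference between two solutions into small exchanges and of balancing these exchanges. In clustering each data point is served by a single center. Here all centers interact, and their coefficients may be arbitrarily large and cancel. Estimate \eqref{eq:intro} is what controls this interaction.

The paper is organized as follows. Section~\ref{sec:background} fixes the notation and the assumptions. Section~\ref{sec:local} proves a localization estimate, which is used in Section~\ref{sec:split} to obtain \eqref{eq:intro}. Section~\ref{sec:exchange} contains the main result and its applications, and Section~\ref{sec:conclusion} concludes. The case of arbitrary candidate sets is completed in Appendix~\ref{sec:appendix}.

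\section{Background}\label{sec:background}

\subsection{Mat\'ern kernels and kernel matrices}

Throughout, $k(x,y)=\Phi(x-y)$ is the Mat\'ern kernel with
\[
\hat\Phi(\omega)=(1+|\omega|^2)^{-\tau},\qquad \nu:=\tau-d/2>0,
\]
where the Fourier transform is unitary. The case $\nu=1/2$ is a multiple of $\exp(-|x-y|)$. Other length scales are obtained by rescaling the points. The native space $\Hk$ of $k$ on $\R^d$ is the Sobolev space $H^\tau(\R^d)$. A function in the native space on a subset $\Omega$ is identified with its extension of minimal norm. This does not change the interpolation errors for centers in $\Omega$.

We allow several targets that share their centers. Thus a \emph{target} is a finite or infinite sequence $f=(f_j)$ in $\Hk$ with $\Vert f\Vert^2:=\sum_j\Vert f_j\Vert_\Hk^2<\infty$. The interpolant $\Pi_Xf$ is the componentwise orthogonal projection onto the span of $k(\cdot,x)$, $x\in X$. Its squared error is
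\begin{equation}\label{eq:error}
e(X):=\Vert f-\Pi_Xf\Vert^2=\Vert f\Vert^2-\sum_jf_j(X)^\top A_X^{-1}f_j(X).
\end{equation}

It is convenient to write coefficient vectors as measures. By a \emph{measure} we mean, unless stated otherwise, a finite sum $\mu=\sum_x\alpha_x\delta_x$ with $\alpha_x\in\ell_2$. A reader interested in a single target may take $\alpha_x\in\R$. We put $\mu(u):=\sum_x\alpha_xu(x)$ and $\Vert\mu\Vert_0:=|\supp\mu|$, and we identify $\mu$ with the target $\sum_x\alpha_xk(\cdot,x)$. Its squared norm is the quadratic form of the kernel matrix,
\begin{equation}\label{eq:fourier}
\Vert\mu\Vert^2=\sum_{x,y}k(x,y)\langle\alpha_x,\alpha_y\rangle
=(2\pi)^{-d/2}\int_{\R^d}(1+|\omega|^2)^{-\tau}\Big|\sum_x\alpha_xe^{i\omega^\top x}\Big|^2\dd\omega .
\end{equation}

For a finite set $X$ let $q_X$ be the minimum of $1$ and all distances between distinct points of $X$. The following stability estimate, see \cite{Schaback}, \cite[Chapter 12]{Wendland} or \cite{WIalign}, will be needed only to count the steps of our algorithm.

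\begin{theorem}\label{th:stability}
There is $c=c(d,\tau)>0$ such that $\lambda_{\min}(A_X)\ge c\,q_X^{2\nu}$ for all finite $X\subset\R^d$. In particular $\cond(A_X)\le c^{-1}\Phi(0)\,|X|\,q_X^{-2\nu}$.
\end{theorem}

\subsection{Candidate sets}

Balls $B=B(b,\rho)$ are open, and $\lambda B:=B(b,\lambda\rho)$. We fix $s:=\lfloor\tau\rfloor+1$, denote by $\mathcal P$ the polynomials on $\R^d$ of degree less than $s$, and put $D:=\dim\mathcal P$.

\begin{definition}\label{def:thick}
A set $\Omega\subset\R^d$ is \emph{thick} with constant $\Lambda\ge2$ if every ball $B$ of radius at most $1$ that contains more than $\Lambda$ points of $\Omega$ satisfies
\begin{equation}\label{eq:norming}
\sup_B|P|\le\Lambda\sup_{\Omega\cap2B}|P|\qquad\text{for all }P\in\mathcal P .
\end{equation}
We call $\Omega$ \emph{admissible} if it is thick or if $\nu<1$.
\end{definition}

From now on $C$ denotes constants that depend only on $d$, $\tau$ and $\Lambda$. For $\nu<1$, the constants in the statements about admissible sets do not involve $\Lambda$.

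If \eqref{eq:norming} holds, there is a $\mathcal P$-unisolvent set $Z\subset\Omega\cap2B$ of $D$ points whose Lagrange polynomials satisfy
\begin{equation}\label{eq:lagrange}
\sup_B|P_y|\le2\Lambda,\qquad y\in Z .
\end{equation}
Indeed, choose $Z$ so that the modulus of its Vandermonde determinant is at least half of the supremum over $\Omega\cap 2B$. Cramer's rule then gives $|P_y|\le2$ on $\Omega\cap2B$.

\begin{example}\label{ex:thick}
(a) The space $\R^d$ is thick. So is a bounded Lipschitz domain, because if $B$ meets the domain, then the intersection of the domain with $2B$ contains a ball $B'$ of comparable radius.

(b) A finite subset of a bounded Lipschitz domain is thick, with $\Lambda$ depending only on $\tau$, the domain and the ratio of fill distance to separation distance. If $\Lambda$ is large and $B$ contains more than $\Lambda$ points, then the fill distance is small compared with the radius of $B'$, and \eqref{eq:norming} follows from Markov's inequality.

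(c) Every finite $\Omega\subset\R^d$ lies in a thick set $\Omega^+$ with $\Lambda=\Lambda(d,\tau)$ and $|\Omega^+|\le C|\Omega|\log(2/q_\Omega)$. Let $a:=s\sqrt d$ and $q_\Omega/2<2^{-J}\le q_\Omega$, and put
\[
\Omega^+:=\Omega\cup\bigcup_{j=0}^J\big\{g\in2^{-j}\Z^d:\dist(g,\Omega)\le a2^{-j}\big\}.
\]
Let $B=B(b,\rho)$, $\rho\le 1$, contain more than $\Lambda$ points of $\Omega^+$, with $\Lambda$ large. Since $\Omega^+$ is a union of two $2^{-J}$-separated sets, $\rho\ge4a2^{-J}$. Moreover there is $x\in\Omega\cap\tB$, as otherwise $\Omega^+\cap B$ would lie in one grid of spacing at least $\rho/(2a)$. Choose $j$ with $\rho/4<a2^{-j}\le\rho/2$. Then $B(x,a2^{-j})\subset2B$ contains a tensor grid of $s^d$ points of $\Omega^+$ with spacing $2^{-j}$, which gives \eqref{eq:norming}.
\end{example}

\subsection{Disjoint annuli}

An annulus is a set $\mathcal A=\{x:r\le|x-b|<R\}$ with $0\le r<R$, and $2\mathcal A:=\{x:r/2\le|x-b|<2R\}$. We use the following theorem of Grigor'yan, Netrusov and Yau \cite[Theorem 1.1]{GNY}, which develops a method of Korevaar.

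\begin{theorem}\label{th:gny}
There is $c_0=c_0(d)\in(0,1]$ such that for every finite non-atomic Borel measure $\varrho\ge0$ on $\R^d$ and every integer $\ell\ge1$ there are annuli $\mathcal A_1,\dots,\mathcal A_\ell$ with $\varrho(\mathcal A_i)\ge c_0\varrho(\R^d)/\ell$ for which the sets $2\mathcal A_i$ are pairwise disjoint.
\end{theorem}

\section{Estimates on localized coefficient vectors}\label{sec:local}

\subsection{A finite range representation}

Since we aim at constants close to one, we need an exact local formula for $\Vert\mu\Vert$. Formulas of this type are known as finite range decompositions, see e.g.\ \cite{Bauerschmidt}. On $\R^d\times(0,\infty)$ we use the measure $\mathrm d\hyp=t^{-d-1}\dd z\dd t$, and we put $w(t):=t^\nu(1+t)^{-s}$.

\begin{lemma}\label{lem:range}
There are real functions $\psi_t\in C_c^\infty(B(0,1))$, $t>0$, with $\Vert\psi_t\Vert_{C^s}\le C(1+t)^{-s}$ such that every measure satisfies
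\[
\Vert\mu\Vert^2=\int|G\mu|^2\dd\hyp,\qquad\text{where}\quad G\mu(z,t):=\mu(\psi_{z,t}),\quad\psi_{z,t}:=t^\nu\psi_t\Big(\frac{\cdot-z}{t}\Big).
\]
\end{lemma}

\begin{proof}
For $\phi\in C_c^\infty(\R^d)$, Plancherel's theorem gives
\begin{equation}\label{eq:plancherel}
\int_{\R^d}\Big|\mu\Big(\phi\Big(\frac{\cdot-z}{t}\Big)\Big)\Big|^2\frac{\mathrm dz}{t^d}
=t^d\int_{\R^d}|\hat\phi(t\omega)|^2\Big|\sum_x\alpha_xe^{i\omega^\top x}\Big|^2\dd\omega .
\end{equation}
Let $\Psi\ne0$ be a real, radial and smooth function with compact support in the unit ball of $\R^{d+1}$, and set $\psi_t(x):=\int_\R\Psi(x,y)\cos(ty)\dd y$. Integration by parts in $y$ gives the bound on $\Vert\psi_t\Vert_{C^s}$. The number $\hat\psi_t(t\omega)$ is a constant multiple of $\hat\Psi(t\omega,t)$, which depends only on $t(1+|\omega|^2)^{1/2}$. Therefore $\int_0^\infty t^{2\tau}|\hat\psi_t(t\omega)|^2\dd t/t$ is a positive constant times $(1+|\omega|^2)^{-\tau}$. As $2\nu+d=2\tau$, the claim follows from \eqref{eq:fourier} and \eqref{eq:plancherel} after normalizing $\Psi$.
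\end{proof}

Error terms will be bounded by the largest local mean
\[
F\mu(z,t):=w(t)\sup\Big\{\Big|\mu\Big(\phi\Big(\frac{\cdot-z}{t}\Big)\Big)\Big|:\ \phi\in C_c^\infty(B(0,5)),\ \Vert\phi\Vert_{C^s}\le1\Big\}.
\]
The next estimate is of a standard kind, compare \cite{Triebel}. We include the short proof.

\begin{lemma}\label{lem:maximal}
Every measure satisfies $\int(F\mu)^2\dd\hyp\le C\Vert\mu\Vert^2$.
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty(\R^d)$ with $\chi=1$ on $B(0,5)$, and let $\chi_\xi(x):=\chi(x)e^{i\xi^\top x}$. Each $\phi$ in the supremum satisfies $\phi=(2\pi)^{-d/2}\int\hat\phi(\xi)\chi_\xi\dd\xi$ and $\Vert\phi\Vert_{H^s}\le C$. By the Cauchy--Schwarz inequality,
\[
F\mu(z,t)^2\le Cw(t)^2\int_{\R^d}(1+|\xi|^2)^{-s}\Big|\mu\Big(\chi_\xi\Big(\frac{\cdot-z}{t}\Big)\Big)\Big|^2\dd\xi .
\]
We integrate this using \eqref{eq:plancherel}. Since $\hat\chi$ decays rapidly, $\int(1+|\xi|^2)^{-s}|\hat\chi(t\omega-\xi)|^2\dd\xi\le C(1+t^2|\omega|^2)^{-s}$. In view of \eqref{eq:fourier} it remains to note that, as $s>\tau$,
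\[
\int_0^\infty\frac{t^{2\tau}}{(1+t)^{2s}(1+t^2|\omega|^2)^{s}}\frac{\mathrm dt}{t}
\le\int_0^\infty\frac{t^{2\tau}}{(1+t^2(1+|\omega|^2))^{s}}\frac{\mathrm dt}{t}=C(1+|\omega|^2)^{-\tau}.\qedhere
\]
\end{proof}

\subsection{Localization estimate}

Multiplying $\mu$ by a cutoff function destroys cancellation and can increase the norm by an arbitrarily large factor. We repair this by removing the low order moments with a few additional points.

A \emph{cut} with constant $\Gamma\ge1$ consists of a ball $B=B(b,\rho)$ and the following data.
\begin{itemize}
\item A smooth function $\theta_B:\R^d\to[0,1]$ that equals $1$ on $B$, vanishes outside $\tB$, and satisfies $\Vert\theta_B(b+\rho\,\cdot)\Vert_{C^s}\le\Gamma$.
\item If $\rho\le1$, a $\mathcal P$-unisolvent set $Z_B\subset2B$ of $D$ points with \eqref{eq:lagrange}. If $\rho>1$, we set $Z_B:=\emptyset$.
\end{itemize}
For a cut and a measure $\mu$ we define
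\[
T_B\mu:=\theta_B\mu-\sum_{y\in Z_B}\mu(\theta_BP_y)\,\delta_y,\qquad
\Theta_B(z,t):=\theta_B(z)\mathbf 1_{\{t\le\rho\}},\qquad
R_B:=G(T_B\mu)-\Theta_B\,G\mu ,
\]
as well as
\[
\En(B):=\int_{\{t\le\rho,\ |z-b|\le3\rho\}}\frac t\rho\,F\mu(z,t)^2\dd\hyp .
\]
The next result says that $T_B$ acts on $G\mu$ as multiplication by $\Theta_B$, up to an error that mainly sees the scale $\rho$. It plays the role that the IMS localization formula plays for Schr\"odinger operators \cite{CFKS}.

\begin{theorem}\label{th:local}
Let $\mathcal B$ be a finite family of cuts with constant $\Gamma$ whose shells $\tB\setminus B$ are pairwise disjoint. Then for every measure $\mu$,
\[
\int\Big(\sum_{B\in\mathcal B}|R_B|\Big)^2\dd\hyp\le C\Gamma^2\sum_{B\in\mathcal B}\En(B).
\]
\end{theorem}

\begin{proof}
We first consider a single cut. Let $u$ be smooth. If $|z-b|<\rho/2$ and $\rho/2\le t\le\rho$, then $\theta_Bu$ is supported in $B(z,4t)$, so $\mu(\theta_Bu)$ can be estimated by $F\mu(z,t)$. These pairs $(z,t)$ form a set of fixed positive $\hyp$-measure, and averaging over them gives
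\begin{equation}\label{eq:basic}
w(\rho)\,|\mu(\theta_Bu)|\le C\Gamma\,\Vert u(b+\rho\,\cdot)\Vert_{C^s(B(0,2))}\,\En(B)^{1/2}.
\end{equation}
The measure $T_B\mu$ is supported in $2B$. Hence $R_B(z,t)=0$ unless $|z-b|\le3\max(t,\rho)$.

For $t\le\rho$ we have
\[
R_B(z,t)=\mu\big((\theta_B-\theta_B(z))\psi_{z,t}\big)-\sum_{y\in Z_B}\mu(\theta_BP_y)\psi_{z,t}(y).
\]
The function $(\theta_B(z+t\,\cdot)-\theta_B(z))\psi_t$ has $C^s$ norm at most $C\Gamma(t/\rho)(1+t)^{-s}$. The sum is present only if $\rho\le1$, and then \eqref{eq:lagrange} and \eqref{eq:basic} give
\begin{equation}\label{eq:moments}
|\mu(\theta_BP_y)|\le C\Gamma\rho^{-\nu}\En(B)^{1/2}.
\end{equation}
Therefore
\begin{equation}\label{eq:fine}
|R_B(z,t)|\le C\Gamma\Big(\frac t\rho F\mu(z,t)+\Big(\frac t\rho\Big)^{\nu}\En(B)^{1/2}\,\mathbf 1_{\{\dist(z,Z_B)<t\}}\Big),\qquad t\le\rho .
\end{equation}

For $t>\rho$ we have $R_B(z,t)=\mu(\theta_Bu)$ with $u:=\psi_{z,t}-\sum_{y\in Z_B}\psi_{z,t}(y)P_y$. If $\rho\le1$, then $u$ does not change when the Taylor polynomial of degree $s-1$ at $b$ is subtracted from $\psi_{z,t}$. So the norm of $u$ in \eqref{eq:basic} is at most $Cw(t)(\rho/t)^s$, while $w(t)/w(\rho)\le(t/\rho)^\nu$. If $\rho>1$, this norm is at most $Cw(t)$, while $w(t)/w(\rho)\le2^s(\rho/t)^{s-\nu}$. In both cases
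\begin{equation}\label{eq:coarse}
|R_B(z,t)|\le C\Gamma(\rho/t)^{s-\nu}\En(B)^{1/2},\qquad t>\rho .
\end{equation}

We now sum over the cuts. As the shells are disjoint, comparing volumes shows that
\begin{equation}\label{eq:packing}
\big|\{B(b,\rho)\in\mathcal B:\ r\le\rho\le2r,\ |b-z|\le r'\}\big|\le C(1+r'/r)^d
\end{equation}
for all $z$ and all $r,r'>0$. Let $\kappa:=\min(1,\nu,s-\tau)$. On the set $|z-b|\le3\max(t,\rho)$ define $W_B(z,t):=(t/\rho)^\kappa$ for $t\le\rho$ and $W_B(z,t):=(\rho/t)^{d+\kappa}$ for $t>\rho$. Put $W_B:=0$ elsewhere. Summing \eqref{eq:packing} over dyadic ranges of $\rho$ gives $\sum_BW_B\le C$. Hence
\[
\Big(\sum_B|R_B|\Big)^2\le C\sum_B|R_B|^2/W_B,
\]
with the convention $0/0=0$. Finally, \eqref{eq:fine} and \eqref{eq:coarse} yield
\[
\int\frac{|R_B|^2}{W_B}\dd\hyp\le C\Gamma^2\En(B)\Big(1+\int_0^\rho\Big(\frac t\rho\Big)^{2\nu-\kappa}\frac{\mathrm dt}{t}+\int_\rho^\infty\Big(\frac\rho t\Big)^{2(s-\tau)-\kappa}\frac{\mathrm dt}{t}\Big)\le C\Gamma^2\En(B).\qedhere
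\]
\end{proof}

\section{Sparse splitting for kernel matrices}\label{sec:split}

This section is devoted to the following theorem, which is \eqref{eq:intro} in the language of measures.

\begin{theorem}\label{th:split}
Let $\Omega\subset\R^d$ be admissible and $\eps\in(0,1)$. There is $K=K(d,\tau,\Lambda,\eps)$ such that every measure $\mu$ supported in $\Omega$ is a finite sum of measures $\mu_i$ supported in $\Omega$ with
\[
\Vert\mu_i\Vert_0\le K,\qquad\sum_i\Vert\mu_i\Vert_0\le(1+\eps)\Vert\mu\Vert_0,\qquad\sum_i\Vert\mu_i\Vert^2\le(1+\eps)\Vert\mu\Vert^2 .
\]
\end{theorem}

We split off a fixed fraction of the support and then iterate. The pieces live on rings. Balls would not suffice, as the points may for instance form a geometric progression.

\subsection{Rings}

A \emph{ring} is a pair $(B^+,B^-)$ of concentric balls with $\tB^-\subset B^+$, where $B^-$ may be empty. Its \emph{zone} is the set $\tB^+\setminus B^-$.

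\begin{lemma}
\end{lemma}
\begin{lemma}\label{lem:rings}
Let $c_1:=c_0/5$, let $p>\Lambda$ be an integer, and let $S\subset\R^d$ consist of $N\ge p/c_1$ points. There is a family of at least $c_1N/p$ and at most $N/p$ rings $(B_i^+,B_i^-)$ such that
\begin{enumerate}
\item[(i)] $B_i^+\setminus\tB_i^-$ contains at least $p$ points of $S$, and the zone contains at most $p/c_1$;
\item[(ii)] $B_i^-$ is empty or contains more than $\Lambda$ points of $S$;
\item[(iii)] if $i\ne j$ and $\tB_i^+$ meets $\tB_j^+$, then $\tB_j^+\subset B_i^-$ or $\tB_i^+\subset B_j^-$.
\end{enumerate}
In particular the zones are pairwise disjoint, and so are the shells $\tB\setminus B$ of all the balls $B=B_i^\pm$.
\end{lemma}

\begin{proof}
Let $100r_0$ be the smallest distance between points of $S$, and let $\varrho$ be the sum of the uniform probability measures on the balls $B(x,r_0)$, $x\in S$. Apply Theorem~\ref{th:gny} with $\ell:=\lfloor c_0N/p\rfloor\ge c_0N/(2p)$. All the annuli satisfy $\varrho(\mathcal A_i)\ge p$. We keep those with $\varrho(2\mathcal A_i)\le2N/\ell\le4p/c_0$, and there are at least $\ell/2$ of them. For such an annulus with parameters $b,r,R$, set $B^+:=B(b,1.2R)$. Set $B^-:=B(b,0.6r)$ if this ball contains more than $\Lambda$ points of $S$, and $B^-:=\emptyset$ otherwise. Then (ii) holds.

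The annulus meets at least $p\ge2$ of the balls $B(x,r_0)$, so $R\ge49r_0$. If $B^-\ne\emptyset$, then also $r\ge80r_0$. Hence the centers $x$ of these balls lie in $B^+\setminus\tB^-$. Conversely, a point $x\in S\cap\tB^+$ satisfies $B(x,r_0)\subset2\mathcal A$ unless $|x-b|<r/2+r_0$. For $r<10r_0$ there is at most one such exception. For $r\ge10r_0$ the exceptions lie in $B(b,0.6r)$, so at most $\Lambda$ of them lie in the zone. The zone thus contains at most $4p/c_0+\Lambda\le p/c_1$ points, which proves (i).

For (iii) assume $R_j\le R_i$. On a line through both centers choose the coordinate so that $b_i=0$ and $b_j=u\ge0$. The interval $(r_i/2,2R_i)$ lies in $2\mathcal A_i$ and therefore misses $2\mathcal A_j$. It is longer than $r_j$, the diameter of the hole of $2\mathcal A_j$, so it misses all of $(u-2R_j,u+2R_j)$. By assumption $u-2R_j<2R_i$, and hence $u+2R_j\le r_i/2$. Thus $B(b_i,0.6r_i)$ contains $\tB_j^+$. It then contains at least $p>\Lambda$ points of $S$, so it equals $B_i^-$.
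\end{proof}

\subsection{Proof of Theorem~\ref{th:split} for thick sets}

\begin{prop}\label{prop:round}
Let $\Omega$ be thick, $c:=c_1/8$ and $\delta\in(0,1)$. There is $K=K(d,\tau,\Lambda,\delta)$ such that every measure $\mu$ supported in $\Omega$ with $N:=\Vert\mu\Vert_0>K$ can be written as $\mu=\sum_i\mu_i+\mu'$, where all terms are supported in $\Omega$, $\Vert\mu_i\Vert_0\le K$, $\Vert\mu'\Vert_0\le(1-c)N$, and
\[
\sum_i\Vert\mu_i\Vert_0+\Vert\mu'\Vert_0\le(1+\delta)N,\qquad
\sum_i\Vert\mu_i\Vert^2+\Vert\mu'\Vert^2\le(1+\delta)\Vert\mu\Vert^2 .
\]
\end{prop}

\begin{proof}
Choose integers $h$ and $M>\Lambda$ so large that
\begin{equation}\label{eq:parameters}
\frac{2}{c_1h}+\frac{2D}{M}\le\min\Big(\frac\delta2,c\Big).
\end{equation}
Below we choose $\eta>0$ small in terms of $\delta$ and $h$, and an integer $J$ large in terms of $\eta$. Neither depends on $\mu$. Put $K:=\lceil2^JM/c_1\rceil+2D$ and $S:=\supp\mu$.

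\emph{Step 1: choice of the rings.} We say that a ball belongs to a dyadic cube $Q$ of side length $l$ if its center lies in $Q$ and its radius lies in $(l/2,l]$. Such a ball satisfies
\[
\En(B)\le\En_Q:=2\int_{\{t\le l,\ z\in7Q\}}\frac tl\,(F\mu)^2\dd\hyp .
\]
Summing over all dyadic cubes and using Lemma~\ref{lem:maximal} gives $\sum_Q\En_Q\le C\Vert\mu\Vert^2$. Call $Q$ \emph{$p$-heavy} if $\En_Q>\eta p\Vert\mu\Vert^2/N$, and let $H_p$ be the number of $p$-heavy cubes. Let $p$ run through $2M,4M,\dots,2^JM$. For each $Q$, the values of $p$ for which it is heavy add up to at most $2N\En_Q/(\eta\Vert\mu\Vert^2)$. Hence $\sum_ppH_p\le CN/\eta$, and one of these values satisfies
\[
H_p\le\frac{C}{\eta J}\cdot\frac Np .
\]
We apply Lemma~\ref{lem:rings} with this $p$. By \eqref{eq:packing}, at most $C$ of the balls $B_i^\pm$ belong to any one cube. If $J$ is large enough, there are therefore at least $c_1N/(2p)$ rings none of whose balls belongs to a $p$-heavy cube. We keep any family of at least $c_1N/(4p)$ of them; this freedom is used in the appendix. The set $\mathcal B$ of their nonempty balls satisfies
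\begin{equation}\label{eq:light}
\sum_{B\in\mathcal B}\En(B)\le2\eta\Vert\mu\Vert^2 .
\end{equation}

\emph{Step 2: choice of the cuts.} For $B\in\mathcal B$ divide $\tB\setminus B$ into $h$ concentric shells of equal width. By (i), one of them contains at most $p/(c_1h)$ points of $S$. Let $\theta_B$ be radial and pass from $1$ to $0$ within this shell, which is possible with $\Gamma=Ch^s$. By (i) and (ii), $B$ contains more than $\Lambda$ points of $\Omega$. So we can take $Z_B\subset\Omega$. We define
\[
\mu_i:=T_{B_i^+}\mu-T_{B_i^-}\mu,\qquad\mu':=\mu-\sum_i\mu_i ,
\]
where all quantities attached to an empty ball are zero.

\emph{Step 3: supports.} The function $\theta_i:=\theta_{B_i^+}-\theta_{B_i^-}$ takes values in $[0,1]$ and vanishes outside the zone of ring $i$. The sets $S_i:=\{x\in S:\theta_i(x)=1\}$ are disjoint, and $|S_i|\ge p$. Let $U_i$ be the union of $Z_{B_i^+}$, $Z_{B_i^-}$ and $\{x\in S:0<\theta_i(x)<1\}$. Then
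\[
\supp\mu_i\subset S_i\cup U_i,\qquad\supp\mu'\subset\Big(S\setminus\bigcup_iS_i\Big)\cup\bigcup_iU_i .
\]
We have $\Vert\mu_i\Vert_0\le p/c_1+2D\le K$ and $\sum_i|S_i|\ge2cN$. By \eqref{eq:parameters}, $\sum_i|U_i|\le\min(\delta/2,c)N$. All claims on the supports follow.

\emph{Step 4: norms.} The functions $\Theta_i:=\Theta_{B_i^+}-\Theta_{B_i^-}$ are nonnegative, and $\sum_i\Theta_i\le1$. To see the latter, fix $z$. By (iii), the rings with $z\in\tB_i^+$ form a chain. Since $\tB_j^+\subset B_i^-$ implies $\Theta_{B_j^+}\le\Theta_{B_i^-}$, the sum over this chain is at most the function $\Theta_{B^+}$ of its largest ring. With $R_i:=R_{B_i^+}-R_{B_i^-}$ we have
\[
G\mu_i=\Theta_iG\mu+R_i,\qquad G\mu'=\Big(1-\sum_i\Theta_i\Big)G\mu-\sum_iR_i .
\]
The factors in front of $G\mu$ are nonnegative and add up to one, so their squares add up to at most one. Pointwise it follows that
\[
\Big(\sum_i|G\mu_i|^2+|G\mu'|^2\Big)^{1/2}\le|G\mu|+2\sum_{B\in\mathcal B}|R_B| .
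\]
Now Lemma~\ref{lem:range}, Theorem~\ref{th:local} and \eqref{eq:light} give
\[
\Big(\sum_i\Vert\mu_i\Vert^2+\Vert\mu'\Vert^2\Big)^{1/2}\le(1+C\Gamma\sqrt\eta)\Vert\mu\Vert .
\]
It remains to choose $\eta$ with $(1+C\Gamma\sqrt\eta)^2\le1+\delta$.
\end{proof}

Iterating Proposition~\ref{prop:round} takes about $\log N$ rounds, and the factors $1+\delta$ accumulate. The pieces from late rounds involve few points, however, so we can afford to divide them into equal parts. This lowers the sum of the squared norms.

\begin{proof}[Proof of Theorem~\ref{th:split} for thick $\Omega$]
Let $\gamma:=(1-c)^{-1/2}$. Choose $L$ with $4\sum_{j\ge L}\gamma^{-j/2}\le\eps/2$, and then $\delta$ with $1+\delta\le\gamma^{1/2}$ and $(1+\delta)^L\le1+\eps/2$. Start with $\mu^{(0)}:=\mu$. In round $j=0,1,\dots$ apply Proposition~\ref{prop:round} to $\mu^{(j)}$ and call the remainder $\mu^{(j+1)}$. As soon as $\Vert\mu^{(j)}\Vert_0\le K$, we take $\mu^{(j)}$ as the only piece of round $j$ and stop. With $N:=\Vert\mu\Vert_0$ we have $\Vert\mu^{(j)}\Vert_0\le\gamma^{-2j}N$ and $\Vert\mu^{(j)}\Vert^2\le(1+\delta)^j\Vert\mu\Vert^2$.

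By induction, the support sizes of all pieces from the rounds $j<L$ add up to at most $(1+\delta)^LN$, and their squared norms to at most $(1+\delta)^L\Vert\mu\Vert^2$. In a round $j\ge L$ we replace each piece $\mu_i$ by $\lceil\gamma^j\rceil$ copies of $\mu_i/\lceil\gamma^j\rceil$. After this the support sizes of round $j$ add up to at most $2\gamma^j\cdot2\gamma^{-2j}N=4\gamma^{-j}N$. Its squared norms add up to at most $\gamma^{-j}(1+\delta)^{j+1}\Vert\mu\Vert^2\le2\gamma^{-j/2}\Vert\mu\Vert^2$. Summing over $j$ proves the theorem.
\end{proof}

The proof for $\nu<1$ and arbitrary $\Omega$ builds on this one and is given in Appendix~\ref{sec:appendix}.

\section{Nearly optimal centers by exchange}\label{sec:exchange}

\subsection{The exchange theorem}

We call $X'\subset\Omega$ a \emph{$K$-exchange} of a finite set $X\subset\Omega$ if $|X'|=|X|$ and $|X'\setminus X|\le K$. Recall the squared error $e(X)$ from \eqref{eq:error}.

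\begin{theorem}[Main result]\label{th:main}
Let $k$ be a Mat\'ern kernel on $\R^d$, let $\Omega\subset\R^d$ be admissible, and let $\eps\in(0,1)$. There is $K=K(d,\tau,\Lambda,\eps)$ with the following property. For every target $f$, every $n\ge1$ and all $X,Y\subset\Omega$ with $|X|=n$ and $|Y|\le(1-\eps)n$, some $K$-exchange $X'$ of $X$ satisfies
\begin{equation}\label{eq:main}
e(X')\le e(X)-\frac1n\big((1-\eps)e(X)-e(Y)\big).
\end{equation}
In particular, if no $K$-exchange of $X$ has a smaller error than $X$, then
\[
\Vert f-\Pi_Xf\Vert^2\le\frac1{1-\eps}\,\sigma_{\lfloor(1-\eps)n\rfloor}(f)^2 .
\]
\end{theorem}

\begin{proof}
We may assume that $\Delta:=(1-\eps)e(X)-e(Y)$ is positive, since otherwise $X'=X$ works. Let $\delta:=\eps/16$, and let $K_0$ be the constant of Theorem~\ref{th:split} for the accuracy $\delta$. We will take $K\ge8K_0/(\eps\delta)$. If $n\le K$, then any set $X'$ of $n$ points with $Y\subset X'\subset X\cup Y$ satisfies \eqref{eq:main}. So let $n>8K_0/(\eps\delta)$.

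\emph{Step 1: small moves.} Let $\mu_X$ and $\mu_Y$ be the measures that represent $\Pi_Xf$ and $\Pi_Yf$, and let $X_0\subset X$ and $Y_0\subset Y$ be their supports. Put $r:=f-\mu_X$, $\mu:=\mu_Y-\mu_X$, $S:=\supp\mu$ and $N:=|S|\le2n$. Then
\begin{equation}\label{eq:identity}
2\langle r,\mu\rangle-\Vert\mu\Vert^2=e(X)-e(Y),\qquad\Vert\mu\Vert^2\le2e(X)+2e(Y).
\end{equation}
Split $\mu=\sum_i\mu_i$ into nonzero pieces by Theorem~\ref{th:split}. There are at most $4n$ pieces. Let $S_i$ be the set of points that lie in the support of $\mu_i$ and of no other piece. Then $S_i\subset S$, and $\mu_X+\mu_i=\mu_Y$ on $S_i$. Every point of $S\setminus\bigcup_iS_i$ lies in at least two supports, and the support sizes add up to at most $(1+\delta)N$. Hence
\[
\Big|S\setminus\bigcup_iS_i\Big|\le\delta N,\qquad\sum_i|\supp\mu_i\setminus S_i|\le2\delta N .
\]
Define $n_i:=|S_i\cap Y_0|-|S_i\cap X_0|+|\supp\mu_i\setminus S_i|$, so that $|n_i|\le K_0$. For every set $I$ of indices,
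\begin{equation}\label{eq:count}
\Big\Vert\mu_X+\sum_{i\in I}\mu_i\Big\Vert_0\le|X_0|+\sum_{i\in I}n_i .
\end{equation}
The sets $X_0$ and $Y_0$ agree outside $S$. Summing over all pieces therefore gives
\begin{equation}\label{eq:total}
\sum_in_i\le|Y_0|-|X_0|+3\delta N .
\end{equation}
By our assumptions the right-hand side is at most $n-|X_0|-\eps n/2$.

\emph{Step 2: balancing.} Let $H:=\lfloor\eps n/(4K_0)\rfloor$. Then $1/\delta\le\eps n/(8K_0)\le H\le n$. We add zero pieces, with $n_i=0$, until the number of pieces is a multiple of $H$. We then sort the pieces by $n_i$ and divide them into consecutive blocks of length $H$. There are at most $32K_0/\eps+1$ blocks. Choose one index from each block, uniformly and independently. Let $I$ be the set of chosen indices, and let $\zeta:=\sum_{i\in I}\mu_i$.

A chosen $n_i$ exceeds the mean of its block by at most the difference between the largest and the smallest value in that block. As the values are sorted, these differences add up to at most $2K_0$. For every outcome we thus have
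\[
\sum_{i\in I}n_i\le\frac{n-|X_0|-\eps n/2}{H}+2K_0\le n-|X_0| .
\]
By \eqref{eq:count}, the support of $\mu_X+\zeta$ has at most $n$ points. At most $K_0(32K_0/\eps+1)$ of them lie outside $X$, and we take $K$ at least this large. Filling up the support with points of $X$ gives a $K$-exchange $X'$ with $e(X')\le\Vert r-\zeta\Vert^2$.

\emph{Step 3: expected error.} We have $\mathbb E\zeta=\mu/H$. By independence the variances of the chosen pieces add up, so
\[
\mathbb E\Vert\zeta\Vert^2\le\frac{\Vert\mu\Vert^2}{H^2}+\frac1H\sum_i\Vert\mu_i\Vert^2\le\frac{1+2\delta}{H}\Vert\mu\Vert^2 .
\]
Using \eqref{eq:identity} and $e(Y)\le e(X)$, we conclude that
\[
\mathbb E\Vert r-\zeta\Vert^2\le e(X)-\frac1H\big(e(X)-e(Y)-8\delta e(X)\big)\le e(X)-\frac\Delta n .
\]
Hence some outcome satisfies \eqref{eq:main}. The last statement follows by taking the infimum over $Y$.
\end{proof}

If the number of centers is penalized instead of prescribed, the two tolerances merge into one.

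\begin{cor}\label{cor:penalty}
Let $\Omega$, $\eps$ and $K$ be as in Theorem~\ref{th:main}. For a target $f$ and $\lambda>0$ put $\mathcal J(X):=e(X)+\lambda|X|$. If $\mathcal J(X)$ cannot be lowered by inserting and deleting at most $K$ points in total, then
\[
\mathcal J(X)\le(1+\eps)\inf\{\mathcal J(Y):Y\subset\Omega\text{ finite}\}.
\]
\end{cor}

\begin{proof}
We use Step 1 above for an arbitrary finite $Y$; the relations \eqref{eq:identity}--\eqref{eq:total} do not need the bound on $|Y|$. Here $X_0=X$, since a center with coefficient zero could be deleted. Comparing $X$ with the support of $\mu_X+\mu_i$ gives $0\le\Vert\mu_i\Vert^2-2\langle r,\mu_i\rangle+\lambda n_i$. Summing over $i$ and using $N\le|X|+|Y|$, we get
\[
0\le e(Y)-e(X)+\delta\Vert\mu\Vert^2+\lambda(|Y|-|X|+3\delta N)\le\mathcal J(Y)-\mathcal J(X)+3\delta\big(\mathcal J(X)+\mathcal J(Y)\big).
\]
The claim follows from $(1+3\delta)/(1-3\delta)\le1+\eps$.
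\end{proof}

\subsection{An approximation scheme}

Let $\Omega$ now be finite, and let $f$ have finitely many components. We count arithmetic operations and comparisons on real numbers, with the values of $k$ and $f$ at the candidates given. By \eqref{eq:error} these data suffice to compare errors.

\begin{cor}\label{cor:scheme}
Fix $d$, $\tau$, $\Lambda$ and $\eps\in(0,1)$. Given a finite admissible set $\Omega$, a target $f$ and $n\ge1$, one can compute $X\subset\Omega$ with
\[
|X|\le(1+\eps)n,\qquad\Vert f-\Pi_Xf\Vert^2\le(1+\eps)\,\sigma_n(f)^2
\]
in time polynomial in $|\Omega|$, $\log(2/q_\Omega)$ and the number of components of $f$. For a finite set $\Omega$ that is not assumed to be admissible, the same holds with $X$ contained in the set $\Omega^+$ of Example~\ref{ex:thick}(c), given the values of $k$ and $f$ on $\Omega^+$.
\end{cor}

\begin{proof}
If $n<2/\eps$, we try all subsets of at most $n$ points. Otherwise let $n':=\lfloor(1+\eps)n\rfloor$ and $\eps':=\eps/4$, so that $n\le(1-\eps')n'$. If $n'\ge|\Omega|$, we return $\Omega$.

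In the remaining case write $\Pi_\Omega f=\sum_{x\in\Omega}\alpha_xk(\cdot,x)$, and let $X^{(0)}$ consist of the $n'$ points with the largest $|\alpha_x|$. Let $\beta$ be the sum of all but the $n$ largest numbers $|\alpha_x|^2$. By orthogonality,
\[
e(X^{(0)})\le e(\Omega)+\lambda_{\max}(A_\Omega)\beta,\qquad\sigma_n(f)^2\ge e(\Omega)+\lambda_{\min}(A_\Omega)\beta .
\]
Hence $e(X^{(0)})\le\cond(A_\Omega)\sigma_n(f)^2$. Let $K$ be the constant of Theorem~\ref{th:main} for $\eps'$, and let $X^{(j+1)}$ be the best $K$-exchange of $X^{(j)}$. It is found by solving $O(|\Omega|^{2K})$ linear systems per component of $f$.

The numbers $\Delta_j:=(1-\eps')e(X^{(j)})-\sigma_n(f)^2$ do not increase, and as long as they are positive \eqref{eq:main} gives $\Delta_{j+1}\le(1-1/(2n'))\Delta_j$. For $j\ge2n'\log(\cond(A_\Omega)/\eps')$ we therefore have $\Delta_j\le\eps'\sigma_n(f)^2$. This implies the error bound, because $(1+\eps')/(1-\eps')\le1+\eps$. By Theorem~\ref{th:stability} the number of steps is $O(n\log(2|\Omega|/q_\Omega))$.

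For the last statement we use the same $X^{(0)}$ and the same comparison set $Y\subset\Omega$, but perform the exchanges in $\Omega^+$.
\end{proof}

Several other selection problems are instances of \eqref{eq:error}. Theorem~\ref{th:main} applies to each of them whenever the candidate set is admissible for the kernel that occurs.

\begin{example}
(a) \emph{Kernel quadrature.} Let $\varrho$ be a finite signed Borel measure and $f=\int k(\cdot,z)\dd\varrho(z)$. Then $e(X)$ is the squared worst case error, over the unit ball of $\Hk$, of the best quadrature rule for $\varrho$ with nodes $X$.

(b) \emph{Nystr\"om approximation.} For finite $\Omega$ and $f=(k(\cdot,z))_{z\in\Omega}$ we have
\[
e(X)=\operatorname{tr}\big(A_\Omega-k(\Omega,X)A_X^{-1}k(X,\Omega)\big).
\]
Thus Corollary~\ref{cor:scheme} finds at most $(1+\eps)n$ landmarks whose trace error is within a factor $1+\eps$ of that of the best $n$ landmarks. The general column selection bound of \cite{GS} compares with the best approximation of rank $n$, but uses about $n/\eps$ columns for this factor.

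(c) \emph{Designs for Gaussian processes.} Let $\varrho\ge0$ be a finite Borel measure, let $(g_j)$ be an orthonormal basis of $L_2(\varrho)$, and let $f_j=\int k(\cdot,z)g_j(z)\dd\varrho(z)$. Then $e(X)$ is the $\varrho$-integral of the posterior variance after noise-free observations at $X$.

(d) \emph{Other norms.} Let $\sigma<2\tau-d/2$. Up to a constant factor, $(1-\Delta)^{\sigma-\tau}$ maps $H^\sigma(\R^d)$ isometrically onto the native space of the Mat\'ern kernel of order $2\tau-\sigma$, and it maps the translates of $k$ to the translates of that kernel. Theorem~\ref{th:main} therefore also covers best $n$-term approximation in $H^\sigma(\R^d)$, and in particular in $L_2(\R^d)$.
\end{example}

\begin{rem}
Tracking the constants gives $K\le\exp(\eps^{-C})$ for $\eps\le1/2$. The algorithm of Corollary~\ref{cor:scheme} is therefore not practical as it stands, and we claim nothing about exchanges of single points. In contrast to the estimates in \cite{WIalign}, the factor $1+\eps$ in Theorem~\ref{th:split} does not carry over automatically to norm-equivalent kernels. In particular our results do not cover Wendland kernels.
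\end{rem}

\section{Conclusion and outlook}\label{sec:conclusion}

We have split coefficient vectors for Mat\'ern kernel matrices into pieces of bounded support, at an arbitrarily small relative cost in sparsity and in the quadratic form. This was done for thick candidate sets, and for all candidate sets if $\nu<1$. In these cases exchanges of bounded size lead to centers that are almost optimal for the given target, however ill-conditioned the kernel matrices are. The separation distance enters only through a logarithm in the running time.

Several questions remain open. One is whether thickness can be dropped for $\nu\ge1$ without adding candidates. Another is when the comparison can be made with $\sigma_n(f)$ instead of $\sigma_{\lfloor(1-\eps)n\rfloor}(f)$. Finally, it would be useful to know how fast $K$ has to grow as $\eps\to0$.

\appendix

\section{Proof of Theorem~\ref{th:split} for $\nu<1$}\label{sec:appendix}

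Let $\nu<1$, $S:=\supp\mu$ and $N:=|S|$. We show that all pieces can be taken with support in $S$. We work in the thick set $\R^d$ with $\Lambda=2$, so constants $C$ depend only on $d$ and $\tau$. Points outside $S$ are called \emph{auxiliary}. Let $K_*\ge2D+2$ be a constant for which Theorem~\ref{th:split} holds with $\Omega=\R^d$ and $\eps=1/2$. We use the embedding of $\Hk$ into the space $C^\nu$ of bounded $\nu$-H\"older functions, which also gives $\Vert\delta_x-\delta_y\Vert\le C|x-y|^\nu$.

\emph{Step 1: moving small measures to $S$.} Whitney's extension operator from $S$ \cite[Chapter VI, \S2.2]{Stein} has the form $Eg(x)=\sum_{y\in S}a(x,y)g(y)$. For each $x$ at most $C$ of the weights $a(x,y)$ are nonzero, $Eg=g$ on $S$, and $\Vert Eg\Vert_{C^\nu}\le C\Vert g\Vert_{C^\nu}$ for $g\in C^\nu$. Define $E^*\delta_x:=\sum_ya(x,y)\delta_y$ and extend linearly. Then $E^*\beta$ is supported in $S$, and $E^*\beta=\beta$ if $\beta$ is supported in $S$. We claim that
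\begin{equation}\label{eq:whitney}
\Vert E^*\beta\Vert_0\le C\Vert\beta\Vert_0,\qquad\Vert E^*\beta\Vert\le C\Vert\beta\Vert\qquad\text{whenever }\Vert\beta\Vert_0\le K_* .
\end{equation}
The first bound is clear. For the second it suffices to treat scalar coefficients. Let $\Vert u\Vert_\Hk\le1$. We construct $v\in\Hk$ with $\Vert v\Vert_\Hk\le C$ and $v=Eu$ on $\supp\beta$, starting from $v=0$ and treating one point $x$ at a time. Let $\rho$ be the minimum of $1$ and the distance from $x$ to the points already treated. The function $Eu-v$ is bounded in $C^\nu$ and vanishes at those points, so its value at $x$ is at most $C\rho^\nu$ in modulus. A smooth bump of this height with support in $B(x,\rho)$ has norm at most $C$ in $\Hk$, and we add it to $v$ to correct the value at $x$. After at most $K_*$ steps we obtain $|E^*\beta(u)|=|\beta(v)|\le C\Vert\beta\Vert$, which proves \eqref{eq:whitney}.

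\emph{Step 2: rounds that avoid auxiliary points.} Let $L$ be large and $\delta$ small; both are fixed in Step 4. We perform at most $L$ rounds $j=0,\dots,L-1$ of Proposition~\ref{prop:round}, and stop as soon as $N_j:=\Vert\mu^{(j)}\Vert_0\le(1-c)^LN$. In the proof of that proposition we are free to enlarge $M$ and to decrease $\eta$. Let $M_j$ be the value of $M$ in round $j$, and let $K_j\ge M_j$ be the resulting value of $K$. We choose these numbers backwards, starting with $j=L-1$, so that
\[
M_j\ge\frac{2D+2}{\delta},\qquad M_{j-1}\ge\frac{16DL}{c_1(1-c)^L}\,K_j .
\]
If $N\le K_0(1-c)^{-L}$, we take $\mu$ as the only piece. Otherwise $N_j>K_j$ in every round that is performed, as the proposition requires.

Round $i$ creates at most $2DN/M_i$ auxiliary points. So the number $V$ of auxiliary points in the support of $\mu^{(j)}$ is zero for $j=0$, and for $j\ge1$ it satisfies
\[
V\le\frac{2DLN}{M_{j-1}}\le\frac{c_1N_j}{8K_j}\le\frac{c_1N_j}{8p}.
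\]
From the at least $c_1N_j/(2p)$ rings available in Step 1 of the proof of Proposition~\ref{prop:round}, we first discard those whose zone contains one of these $V$ points. As the zones are disjoint, these are at most $V$ rings. The ball $B^+$ of each remaining ring contains a point of $S$.

Next we discard the rings whose ball $B^-$ is nonempty but contains no point of $S$. Such a ball cannot contain another remaining ring, so by Lemma~\ref{lem:rings}(iii) these balls are pairwise disjoint. By (ii) each of them contains one of the $V$ points. Thus again at most $V$ rings are discarded. At least $c_1N_j/(4p)$ rings remain, and we carry out the round with them.

\emph{Step 3: correcting the pieces.} Every ball $B$ used in round $j$ contains a point $x_B\in S$. Define
\[
v_B:=\sum_{y\in Z_B}\mu^{(j)}(\theta_BP_y)(\delta_y-\delta_{x_B}),\qquad v_i:=v_{B_i^+}-v_{B_i^-},\qquad\tilde\mu_i:=\mu_i+v_i .
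\]
The measure $\tilde\mu_i$ is the sum of $\theta_i\mu^{(j)}$ and of masses at the points $x_B$. So it is supported in $S$. By \eqref{eq:moments} we have $\Vert v_B\Vert^2\le C\Gamma^2\En(B)$. By \eqref{eq:light}, a small choice of $\eta$ then gives $\sum_i\Vert v_i\Vert^2\le\delta\Vert\mu^{(j)}\Vert^2$ in round $j$. Moreover $\Vert v_i\Vert_0\le2D+2$, and there are at most $N/M_j$ rings in this round.

Let $\mu'$ be the final remainder, and let $i$ now run through the pieces of all rounds. Then $\mu=\sum_i\tilde\mu_i+\mu'-\sum_iv_i$, where $\Vert\mu'\Vert_0\le(1-c)^LN$ and
\begin{align*}
\sum_i\Vert\mu_i\Vert_0&\le(1+\delta)^LN,&\sum_i\Vert\mu_i\Vert^2+\Vert\mu'\Vert^2&\le(1+\delta)^L\Vert\mu\Vert^2,\\
\sum_i\Vert v_i\Vert_0&\le L\delta N,&\sum_i\Vert v_i\Vert^2&\le L\delta(1+\delta)^L\Vert\mu\Vert^2 .
\end{align*}

\emph{Step 4: conclusion.} For given $L$ and sufficiently small $\delta$, these bounds and the triangle inequality yield
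\[
\sum_i\Vert\tilde\mu_i\Vert_0\le(1+\eps/2)N,\qquad\sum_i\Vert\tilde\mu_i\Vert^2\le(1+\eps/2)\Vert\mu\Vert^2 .
\]
Split $\mu'$ in $\R^d$ by Theorem~\ref{th:split} with accuracy $1/2$. Let $(\beta_l)$ consist of the resulting pieces together with the measures $-v_i$. Again for small $\delta$,
\[
\Vert\beta_l\Vert_0\le K_*,\qquad\sum_l\Vert\beta_l\Vert_0\le2(1-c)^LN,\qquad\sum_l\Vert\beta_l\Vert^2\le2\Vert\mu\Vert^2 .
\]
The measure $\sum_l\beta_l=\mu-\sum_i\tilde\mu_i$ is supported in $S$, so it equals $\sum_lE^*\beta_l$. We divide each $E^*\beta_l$ into $m$ equal parts. By \eqref{eq:whitney}, the squared norms of all these parts add up to at most $C\Vert\mu\Vert^2/m$, and their support sizes to at most $Cm(1-c)^LN$. We now choose $m$ with $C/m\le\eps/2$, then $L$ with $Cm(1-c)^L\le\eps/2$, and finally $\delta$. These parts and the measures $\tilde\mu_i$ form the required splitting. Their support sizes are bounded in terms of $d$, $\tau$ and $\eps$. \qed

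\end{document}
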